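# Real and complex bifurcation values of polynomials, and the algebraic degree of the infimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the bifurcation set $\mathcal B_f$ of a real polynomial with the bifurcation set $\mathcal B_{\mathbb Cf}$ of its complexification. We prove that the inclusion $\mathcal B_f\subseteq\mathcal B_{\mathbb Cf}$ holds for all polynomials in $n$ variables if and only if $n\le 3$. For $n=4$ we construct an explicit polynomial that is a trivial fibration near $0$ over $\mathbb C$, but not over $\mathbb R$.

The optimal value $f^*$ of a polynomial optimization problem behaves better. In any dimension, and without assumptions on the constraints, it is a complex bifurcation value, and for rational data so are all its Galois conjugates. For unconstrained problems we deduce sharp bounds on the algebraic degree of $f^*$ that depend only on the topology of the generic complex fibre.

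## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a polynomial function and let $\mathbb Cf:\mathbb C^n\to\mathbb C$ be its complexification. Each of them is a locally trivial fibration outside a smallest finite set, its *bifurcation set*. If the infimum $f^*$ of $f$ is finite, then it lies in $\mathcal B_f$.

El Hilany and Tsigaridas [8] bound the size and the degree of $f^*$, also in the presence of constraints, by means of the chain
$$f^*\in\mathcal B_f\subseteq\mathcal K_f\subseteq\mathcal K_{\mathbb Cf}.\tag{1}$$
Here $\mathcal K_f$ is the set of generalized critical values [10, 19]. It consists of the critical values of $f$ and of the limits of $f(x_\ell)$ along sequences with $\|x_\ell\|\to\infty$ and $\|x_\ell\|\,\|\operatorname{grad}f(x_\ell)\|\to0$. Thus (1) passes from $\mathbb R$ to $\mathbb C$ only after replacing a topological condition by a metric one, which depends on the coordinates. We ask whether this detour is necessary.

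**Problem 1.** *Is every bifurcation value of $f$ a bifurcation value of $\mathbb Cf$? Is this true at least for $f^*$?*

A trivialization of $\mathbb Cf$ need not commute with complex conjugation. One can average the vector fields that define it, but an average of complete vector fields need not be complete. The difficulty is therefore at infinity.

The answer is positive whenever $\mathcal K_{\mathbb Cf}=\mathcal B_{\mathbb Cf}$. This equality holds in two variables [7], and for polynomials with isolated singularities at infinity [17]. Already in three variables it fails: Păunescu and Zaharia [18] found polynomials with $\mathcal B_{\mathbb Cf}=\varnothing$ and $\mathcal K_{\mathbb Cf}\neq\varnothing$.

Real bifurcation values have been characterized for families of curves [11, 21] and studied for families of surfaces [9], in terms of the real fibres. For the much more restrictive notion of Lipschitz triviality, Costa, Grandjean and Michalska [5] show that complex triviality implies real triviality. We have not found Problem 1 in the literature.

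### 1.1 Presentation of the results

Our first theorem answers the first question in every dimension.

**Theorem 1.**

(i) *If $f$ is a polynomial function on a smooth real affine variety of dimension at most three, then $\mathcal B_f\subseteq\mathcal B_{\mathbb Cf}$.*

(ii) *For every $n\geq4$ there is $f\in\mathbb Q[x_1,\dots,x_n]$ such that $\mathbb Cf$ is a trivial $\mathcal C^\infty$-fibration over a disc around $0$, while $f$ is not topologically trivial over any interval around $0$.*

#### The infimum over an arbitrary semi-algebraic set

The second question has a positive answer in all dimensions. For $I\subseteq[k]$, let $\mathbb V_{\mathbb K}(g_I)\subseteq\mathbb K^n$ be the common zero set of the polynomials $g_i$ with $i\in I$.

**Theorem 2.** *Let $\mathscr X\subseteq\mathbb R^n$ be defined by a Boolean combination of sign conditions on real polynomials $g_1,\dots,g_k$. Let $F$ be a real polynomial such that $f^*=\inf_{\mathscr X}F$ is finite. Then there is $I\subseteq[k]$ such that $f^*$ is a bifurcation value of*
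$$F:\mathbb V_{\mathbb C}(g_I)\to\mathbb C .$$
*If all the polynomials have rational coefficients, then every Galois conjugate of $f^*$ is a bifurcation value of this same function.*

This strengthens [8, Corollary 9] in two ways. The set of generalized critical values is replaced by the smaller bifurcation set, and the closedness, smoothness and complete intersection hypotheses are removed.

#### A topological bound on the algebraic degree

**Theorem 3.** *Let $f\in\mathbb Q[x_1,\dots,x_n]$ be non-constant and bounded below on $\mathbb R^n$. Let $\beta$ be the sum of the mod $2$ Betti numbers of the generic fibre of $\mathbb Cf$. Then*
$$[\mathbb Q(f^*):\mathbb Q]\le\beta-1 .$$
*If $f^*$ is not attained, then*
$$[\mathbb Q(f^*):\mathbb Q]\le\tfrac12\beta-1 .$$
*Each inequality is an equality for polynomials with arbitrarily large $\beta$.*

These bounds complement those in terms of $\deg f$. They are not always smaller, but they are unchanged by polynomial changes of coordinates.

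### 1.2 Organization and proof strategy

In §2 we apply Smith theory to the preimage of a half-open interval. This shows that complex triviality implies real triviality at the level of mod $2$ cohomology, which is enough for Theorems 2 and 3.

In §3 we prove Theorem 1(i). The real fibres have dimension at most two, and there mod $2$ cohomology recognizes a collar.

In §4 we construct the counterexample. We start from a birational endomorphism of the plane due to Russell, and write it as a limit of coordinate projections of three-space. The fundamental group of the real fibres detects the resulting degeneration. The complex fibres are simply connected, and the $h$-cobordism theorem shows that they do not degenerate.

The Appendix contains the proof of a triviality criterion used in §3 and §4.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, and $\mathbb K$ stands for $\mathbb R$ or $\mathbb C$. A real affine variety $X$ has a real locus $X_{\mathbb R}$ and a complex locus $X_{\mathbb C}$. We call it *smooth* if $X_{\mathbb C}$ is non-singular of pure dimension. A real polynomial defines functions $f$ on $X_{\mathbb R}$ and $\mathbb Cf$ on $X_{\mathbb C}$.

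For a polynomial function $h$, the set $\mathcal B_h$ consists of the values that have no neighbourhood over which $h$ is a trivial fibration. Triviality is $\mathcal C^\infty$ if the variety is smooth and topological otherwise, and empty fibres are allowed. The set $\mathcal B_h$ is finite [22].

We write $H_c^*$ for cohomology with compact supports. Coefficients are in $\mathbb F_2$ unless we indicate otherwise. We use two standard facts repeatedly, with any coefficients:

- **(H1)** $H^*_c(Z\times[0,1))=0$ for every locally compact space $Z$.
- **(H2)** The groups $H_c^*$ of a space, of an open subset and of its complement fit in a long exact sequence. If two of them vanish, so does the third.

## 2 Vanishing cohomology and the infimum

### 2.1 Real and complex vanishing cohomology

**Definition 4.** Let $h:Y\to\mathbb K$ be a polynomial function on a locally closed semi-algebraic set. For $z,\theta\in\mathbb K$ with $|\theta|=1$, and for small $\varepsilon>0$, we set
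$$\Phi_z^\theta(h):=H_c^*\big(h^{-1}(z+\theta\,[0,\varepsilon))\big).$$
We write $\Phi_z^\pm$ when $\theta=\pm1$.

By Hardt's theorem, $h$ is trivial over the open segment $z+\theta(0,\varepsilon)$. Hence the definition does not depend on $\varepsilon$, and for $t$ in this segment (H2) gives an exact sequence
$$\cdots\to\Phi_z^\theta(h)^j\to H_c^j(h^{-1}(z))\to H_c^j(h^{-1}(t))\to\Phi_z^\theta(h)^{j+1}\to\cdots\tag{2}$$
If $h$ is topologically trivial near $z$, then $\Phi_z^\theta(h)=0$ by (H1). For complex polynomials, $\Phi$ is the version with compact supports of the usual vanishing cohomology [3, 12].

**Lemma 5.** *Let $h$ be a polynomial function on a complex affine variety. Then $\varphi_z(h):=\dim\Phi_z^\theta(h)$ does not depend on $\theta$. If the variety and $h$ are defined over $\mathbb Q$, then $\varphi_{\gamma(z)}(h)=\varphi_z(h)$ for every field automorphism $\gamma$ of $\mathbb C$.*

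*Proof.* The sheaf $R^jh_!\mathbb F_2$ has stalks $H^j_c(h^{-1}(t))$ and is locally constant outside $\mathcal B_h$. The middle arrow of (2) sends a germ at $z$ to its value at $t$. Its kernel is the space of sections supported at $z$.

Therefore $\dim\Phi_z^\theta(h)$ is determined by three numbers for each $j$: the generic rank of the sheaf, the dimension of its stalk at $z$, and the dimension of its space of sections supported at $z$. None of them involves $\theta$.

By the finiteness, base change and comparison theorems of étale cohomology [6, Arcata, IV], if $h$ is defined over $\mathbb Q$, then $R^jh_!\mathbb F_2$ comes from a constructible étale sheaf on $\mathbb A^1_{\mathbb Q}$. So the three numbers are the same at $z$ and at $\gamma(z)$. ∎

We use the Smith–Floyd theorem [2, Chapter III] in the following form. *If $Z\subseteq\mathbb C^n$ is a locally closed semi-algebraic set stable under conjugation, then*
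$$\dim H_c^*(Z\cap\mathbb R^n)\le\dim H_c^*(Z),\tag{3}$$
*and the two sides have the same parity.* This is the usual statement, applied to the one-point compactification of $Z$.

**Proposition 6.** *Let $f$ be a polynomial function on a real affine variety, possibly singular, and let $z\in\mathbb R$. Then, for each sign,*
$$\dim\Phi_z^\pm(f)\le\varphi_z(\mathbb Cf)\qquad\text{and}\qquad\dim\Phi_z^\pm(f)\equiv\varphi_z(\mathbb Cf)\pmod 2 .$$
*In particular, $\Phi_z^\pm(f)=0$ if $z\notin\mathcal B_{\mathbb Cf}$.*

*Proof.* Apply (3) to $Z=(\mathbb Cf)^{-1}(z\pm[0,\varepsilon))$. ∎

### 2.2 Locating the infimum

We first note that *a non-empty open semi-algebraic subset $S$ of a real algebraic set has $H_c^*(S)\ne0$.* Indeed, $S$ is open in its Zariski closure $Z$ and has the same dimension. So it contains a point near which $Z$ is a manifold of dimension $\dim Z$. By [1], $Z$ has a fundamental class in mod $2$ Borel–Moore homology, which is non-zero near every such point. Its restriction to $S$ is therefore non-zero.

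*Proof of Theorem 2.* Put $z=f^*$. The set $\mathscr X$ is a finite union of sets obtained by prescribing the sign of every $g_i$. Choose one of them, $S$, with $\inf_SF=z$. Let $J$ be the set of indices $i$ such that $g_i$ vanishes on $S$. We claim that
$$\varphi_z\big(F|_{\mathbb V_{\mathbb C}(g_I)}\big)\neq0\quad\text{for some }I\supseteq J.\tag{4}$$

Suppose not. By Proposition 6, the groups $\Phi_z^\pm$ vanish for the restriction of $F$ to each $\mathbb V_{\mathbb R}(g_I)$ with $I\supseteq J$. Let $S_I\subseteq\mathbb R^n$ be the set where $g_i$ vanishes exactly for $i\in I$. It is open in $\mathbb V_{\mathbb R}(g_I)$. Its complement has a filtration by closed sets whose successive differences are the sets $S_{I'}$ with $I'\supsetneq I$.

Descending induction on $I$ and (H2) give $\Phi_z^\pm(F|_{S_I})=0$ for all $I\supseteq J$. As $S$ is open and closed in $S_J$, we obtain $\Phi_z^\pm(F|_S)=0$.

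By (2), the groups $H_c^*(S\cap F^{-1}(t))$ are then isomorphic for all $t$ near $z$, including $t=z$. They vanish for $t<z$, because those fibres are empty. Each fibre is open in a real algebraic set, so all the fibres near $z$ are empty. This contradicts $\inf_SF=z$, and proves (4).

A value with $\varphi\neq0$ is a bifurcation value. The statement about conjugates follows from Lemma 5. ∎

### 2.3 Bounding the degree

*Proof of Theorem 3.* We first recall the count
$$\sum_{z\in\mathcal B_{\mathbb Cf}}\varphi_z(\mathbb Cf)=\beta-1,\tag{5}$$
which is a form of Broughton's decomposition [3].

Choose $\theta$ so that the half-lines $z+\theta[0,\infty)$, for $z\in\mathcal B_{\mathbb Cf}$, are disjoint. By (H1) and (H2), the group $H_c^*$ of the preimage of their union is $\bigoplus_z\Phi^\theta_z(\mathbb Cf)$. The complement $U\subseteq\mathbb C^n$ of this preimage is homeomorphic to the product of the generic fibre with $\mathbb R^2$. Hence $\dim H_c^*(U)=\beta$, by Poincaré duality. The map $H_c^*(U)\to H_c^*(\mathbb C^n)=\mathbb F_2$ is onto, and (5) follows from (H2).

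By (4) with no constraints, $\varphi_{f^*}(\mathbb Cf)\geq1$. By Lemma 5 and (5),
$$[\mathbb Q(f^*):\mathbb Q]\cdot\varphi_{f^*}(\mathbb Cf)\le\beta-1 .$$
This proves the first bound.

If $f^*$ is not attained, then $\Phi^-_{f^*}(f)=0$. By Proposition 6, $\varphi_{f^*}(\mathbb Cf)$ is even, so it is at least $2$. Moreover $\beta$ is even, by (3) applied to a generic fibre over a real value below $f^*$. The second bound follows.

For sharpness, let $d\geq2$ be even and let $P(u)=u^d-2du$. The minimum of $P$ is $2(1-d)\,2^{1/(d-1)}$, which has degree $d-1$, and here $\beta=d$.

The polynomial $x^2+P(xy)$ has the same infimum and does not attain it. Its generic fibre is isomorphic to $\{x^2=t-P(u),\ x\neq0\}$. This is a connected unramified double cover of $\mathbb C$ minus $d$ points, so $\beta=2d$. ∎

The use of mod $2$ coefficients is essential: rational cohomology may fail to detect the infimum.

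**Example 7.** Put $u=x_1^2+x_2^2$ and
$$f=ux_3^2+x_4^2+(ux_4x_5-1)^2 .$$
Then $f^*=0$, and it is not attained. We claim that $\Phi_0^+(\mathbb Cf;\mathbb Q)=0$.

On $\{u=0\}$ we have $f=1+x_4^2$, and on $\{u\ne0,\ x_4=0\}$ we have $f=1+ux_3^2$. Both functions are trivial near $0$. On the remaining set we may use $v=ux_4x_5-1$ as a coordinate in place of $x_5$.

By (H2), it now suffices to treat $ux_3^2+x_4^2+v^2$ on $T\times\mathbb C^3$ and $ux_3^2+v^2$ on $T\times\mathbb C^2$, where $T=\{u\neq0\}\cong(\mathbb C^*)^2$. A non-degenerate quadratic form has vanishing cohomology of rank one, on which a reflection acts by $-1$. In both cases we therefore obtain the cohomology of $T$ with coefficients in the rank one local system defined by $\sqrt u$. Over $\mathbb Q$ this cohomology is zero.

## 3 Varieties of dimension at most three

### 3.1 Cutting the fibres by a large sphere

Let $Y$ be the real or the complex locus of a smooth affine variety. Let $h:Y\to\mathbb K$ be a polynomial function with regular value $0$, and put $Y_t=h^{-1}(t)$ and $\rho(x)=\|x\|^2$.

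Fix $R$ such that $R-1$ exceeds all the critical values of $\rho$ on $Y_0$. Let $D\subset\mathbb K$ be a disc around $0$, so small that $D\setminus\{0\}$ avoids $\mathcal B_h$ and $(h,\rho)$ is a submersion on $h^{-1}(D)\cap\{R-1\le\rho\le R+2\}$. For $t\in D$ set
$$K_t=Y_t\cap\{\rho\le R\},\qquad W_t=Y_t\cap\{\rho\ge R\}.$$
We call $W_t$ a *collar* if it is diffeomorphic to $\partial K_t\times[0,\infty)$. By the choice of $R$, the manifold $W_0$ is a collar. By Ehresmann's theorem, the $K_t$ form a trivial bundle over $D$.

Over $D\setminus\{0\}$, the function $h$ has local trivializations that preserve $\{\rho\le R'\}$ for every $R'\in[R,R+1]$. We call them *adapted*. To obtain one, take the vector fields that define any local trivialization, and modify them inside $\{R-1<\rho<R+2\}$ so that they become tangent to these levels of $\rho$. The modification takes place in a set that is proper over the base, so the flows still exist. In particular, the $W_t$ form a bundle over $D\setminus\{0\}$.

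**Lemma 8.** *Let $t\in D\setminus\{0\}$ and $\theta=t/|t|$. With any coefficients, $\Phi_0^\theta(h)^{j+1}\cong H_c^j(W_t)$.*

*Proof.* From $h^{-1}(\theta[0,\varepsilon))$ remove the open subset $\{\rho<R\}$, which is a product with $[0,\varepsilon)$. Then remove the closed subset $W_0$. By (H1), neither step changes $H_c^*$. What remains is homeomorphic to $W_t\times(0,\varepsilon)$. ∎

The next lemma is a variant of known criteria for a submersion to be a bundle; see Meigniez [13]. We prove it in the Appendix.

**Lemma 9.** *If $W_t$ is a collar for every $t\in D$, then $0\notin\mathcal B_h$.*

### 3.2 Proof of Theorem 1(i)

After a translation, it suffices to show that $0\notin\mathcal B_{\mathbb Cf}$ implies $0\notin\mathcal B_f$. Under this hypothesis $0$ is a regular value of $\mathbb Cf$, and hence of $f$. Apply §3.1 to $h=f$. Proposition 6 and Lemma 8 give $H_c^*(W_t)=0$ for all $t\in D\setminus\{0\}$.

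Let $W$ be a connected component of $W_t$. It is a semi-algebraic manifold of dimension at most two, with compact boundary. It is non-compact because $H_c^0(W)=0$. Its boundary is non-empty because its top group $H_c^{\dim W}(W)$ is zero. This excludes dimension zero, and in dimension one it forces $W$ to be a half-line.

In dimension two, $W$ is a closed connected surface $\Sigma$ with $a\ge1$ open discs and $e\geq1$ points removed. Its Euler characteristic with compact supports is $0=\chi(\Sigma)-a-e$. Hence $\Sigma$ is a sphere and $a=e=1$, so $W\cong S^1\times[0,\infty)$.

Thus every $W_t$ is a collar, and Lemma 9 applies. ∎

## 4 A counterexample in four variables

### 4.1 A birational endomorphism of the plane

In the plane with coordinates $(p,q)$, put
$$\ell_1=p+q,\qquad\ell_2=q,\qquad r=q+2p-p^2,\qquad M=\{\ell_1\ell_2r=0\}.$$
The curve $M$ is a parabola together with two secant lines. It has a triple point $P_0=(0,0)$ and two nodes, $P_1=(1,-1)$ and $P_2=(2,0)$.

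Blowing up these three points and removing the strict transform of $M$ yields an affine plane again. This is Russell's example of a birational endomorphism that is not a product of automorphisms and maps $(x,y)\mapsto(x,xy)$; see [4, 20]. We need it in coordinates. Put
$$\kappa=xy-1,\qquad e_0=x+\kappa-\kappa^2,\qquad e_2=1-y\kappa,\qquad e_1=e_2+y,$$
$$\psi(x,y)=(ye_0,\ e_0e_2).$$
Let $E_i=\{e_i=0\}$ and $E=E_0\cup E_1\cup E_2$.

**Lemma 10.**

(a) *We have $\psi^{-1}(M)=E$, and $\psi:\mathbb C^2\setminus E\to\mathbb C^2\setminus M$ is an isomorphism.*

(b) *Each $E_i$ is irreducible, $de_i$ does not vanish on it, and $\psi(E_i)=\{P_i\}$. In particular, the $E_i$ are disjoint.*

(c) *If a tangent vector $v$ is transverse to $E_i$, then $d\psi(v)$ is transverse to every branch of $M$ at $P_i$.*

*Proof.* Expanding both sides gives
$$e_1e_2=e_2+2y-y^2e_0.\tag{6}$$
Hence
$$\ell_1\circ\psi=e_0e_1,\qquad\ell_2\circ\psi=e_0e_2,\qquad r\circ\psi=e_0e_1e_2 .\tag{7}$$

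(a) By (7), $\psi^{-1}(M)=E$. Also by (7), the image of
$$\psi^*:\mathbb C[p,q,(\ell_1\ell_2r)^{-1}]\to\mathbb C[x,y,(e_0e_1e_2)^{-1}]$$
contains $e_0^{\pm1}$, $e_1^{\pm1}$, $e_2^{\pm1}$, and hence $y=e_1-e_2$. From $xy^2=1+y-e_2$ and $x(e_2+2y)=e_0+2$ we get
$$xe_2^2=(e_0+2)(e_2-2y)+4(1+y-e_2).$$
So the image contains $x$. Thus $\psi^*$ is a surjection between domains of dimension two, and therefore an isomorphism.

(b) On $E_1$ and $E_2$ we have $y\neq0$ and $\partial e_i/\partial x=-y^2$. Both curves are graphs over $\{y\ne0\}$. On them (6) gives $p=ye_0=2+e_2/y$, which equals $1$ on $E_1$ and $2$ on $E_2$. Together with (7), this identifies their images.

On $E_0$ we have $x\neq0$. In the coordinates $(x,\kappa)$ on $\{x\neq0\}$, this curve is the graph $x=\kappa^2-\kappa$. Clearly $\psi(E_0)=\{P_0\}$.

(c) By (7) and (b), the equation of each branch of $M$ at $P_i$ pulls back, near $E_i$, to $e_i$ times a unit. ∎

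### 4.2 The polynomial

The next step is to write $\psi$ as a limit of coordinate projections of three-space. This is what keeps the number of variables down to four.

On $\mathbb K^3$ with coordinates $(a,b,c)$, the polynomial $\sigma=ac-b(b+1)$ is invariant under the two one-parameter groups
$$U_\tau(a,b,c)=\big(a,\ b+\tau a,\ c+\tau(2b+1)+\tau^2a\big),$$
$$U'_\tau(a,b,c)=\big(a+\tau(2b+1)+\tau^2c,\ b+\tau c,\ c\big).$$
Substituting a polynomial in $\sigma$ for $\tau$ gives a polynomial automorphism, as in Nagata's example [16]. Define
$$\begin{aligned}
Q_1&=(s^3w,\ s^2y-1,\ x),\\
Q_2&=U'_{\tau_1}(Q_1),&&\text{where }\tau_1=\sigma(Q_1)/s^2,\\
Q_3&=Q_2+(0,s,0),\\
Q_4&=U_{\tau_2}(Q_3),&&\text{where }\tau_2=\tfrac12\big(1+\sigma(Q_3)/s\big).
\end{aligned}$$
Writing $Q_i=(a_i,b_i,c_i)$, we set
$$\varpi(s,x,y,w)=(p,q)=(a_4+b_4+1,\ b_4+c_4),\qquad\pi=(s,\varpi).$$

**Lemma 11.** *The map $\pi:\mathbb K^4\to\mathbb K^3$ is polynomial, with rational coefficients. Moreover:*

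(a) *$\varpi(0,x,y,w)=\psi(x,y)$.*

(b) *Over $\{s\neq0\}$, the map $\pi$ is a trivial bundle with fibre $\mathbb K$.*

(c) *Over $\mathbb C^3\setminus(\{0\}\times M)$, the complex map $\pi$ is a locally trivial holomorphic bundle with fibre $\mathbb C$.*

*Proof.* We have $\tau_1=y+sxw-s^2y^2$. Since $\sigma(Q_3)=s^2\tau_1-s(2b_2+1)-s^2$, we also have $\tau_2=-b_2+\frac s2(\tau_1-1)$. So $\pi$ is polynomial.

(a) At $s=0$ we find $Q_2=Q_3=(y\kappa,\kappa,x)$ and $\tau_2=-\kappa$. Hence
$$Q_4=\big(y\kappa,\ \kappa-y\kappa^2,\ x-\kappa(2\kappa+1)+y\kappa^3\big).$$
Using $xy=\kappa+1$, this gives $p=ye_0$ and $q=e_0e_2$.

(b) Each of the four steps is an automorphism over $\mathbb Q[s^{\pm1}]$. Therefore $(p,q,b_4)$ is a coordinate system of $\mathbb Q[s^{\pm1}][x,y,w]$.

(c) Consider the derivation
$$\delta(g)=\det\frac{\partial(p,q,g)}{\partial(x,y,w)}$$
of $\mathbb C[s,x,y,w]$. It kills $s$, $p$ and $q$. In the coordinates of (b), it is a unit of $\mathbb Q[s^{\pm1}]$ times $\partial/\partial b_4$. So $\delta$ is locally nilpotent, and its flow is an action of $\mathbb C$ on $\mathbb C^4$. This action is simply transitive on the fibres of $\pi$ over $\{s\ne0\}$.

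On $\{s=0\}$ we have $\delta=\det(d\psi)\,\partial/\partial w$. By Lemma 10(a), the action is also simply transitive on the fibres over $\{0\}\times(\mathbb C^2\setminus M)$. The map $\pi$ is a submersion along all these fibres. Local sections and the action give local trivializations. ∎

We can now define the counterexample:
$$\boxed{\ f=G\circ\pi,\qquad G(s,p,q)=(1-\mu^2)\,s+\mu^2p,\qquad\mu=128\,\ell_1\ell_2r.\ }\tag{8}$$

Let $\Gamma$ be the plane curve $\{\mu^2=1\}$. It is disjoint from $M$. We have $G=s$ over $M$, and $G=p$ over $\Gamma$.

As a polynomial in $q$, $\mu^2-1$ has degree six and a constant leading coefficient. At $p=0$ it equals $128^2q^6-1$, which has simple roots. Hence $p:\Gamma\to\mathbb C$ is finite, and it is a trivial six-sheeted covering over a small disc around $0$.

Below, $Y_t$ denotes the fibre over $t$, real or complex as indicated. We put $\widetilde E_i=\{0\}\times E_i\times\mathbb K$.

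**Lemma 12.** *Zero is a regular value of $\mathbb Cf$. Over either field, $Y_0\cap\varpi^{-1}(M)$ is the disjoint union of the smooth hypersurfaces $\widetilde E_0,\widetilde E_1,\widetilde E_2$ of $Y_0$.*

*Let $\gamma$ be a curve germ in $Y_0$ transverse to $\widetilde E_i$, and let $\bar\gamma$ be its projection to the $(x,y)$-plane. Then $\bar\gamma$ is transverse to $E_i$. The curves $\varpi\circ\gamma$ and $\psi\circ\bar\gamma$ pass through $P_i$ with the same velocity, and this velocity is transverse to every branch of $M$.*

*Proof.* Since $\partial G/\partial s=1-\mu^2$, a critical point of $G$ on $G^{-1}(0)$ would lie over $\Gamma\cap\{p=0\}$. There $dG=dp-s\,d(\mu^2)$, and $dp$ and $d(\mu^2)$ are independent. So $0$ is a regular value of $G$. By Lemma 11(c), $f$ has no critical point on $Y_0\setminus\varpi^{-1}(M)$.

On $\varpi^{-1}(M)$ we have $f=s$ and $df=ds$. So $Y_0\cap\varpi^{-1}(M)=\{0\}\times E\times\mathbb K$. Along this set $f$ is regular and $Y_0$ is tangent to $\{s=0\}$. The remaining claims follow from Lemma 11(a) and Lemma 10. ∎

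### 4.3 The real fibres

**Proposition 13.** *The real function $f$ is not topologically trivial over any interval around $0$.*

*Proof.* All sets in this proof are real. The three components of $M$ are graphs over the $p$-axis, and they cut the plane into eight simply connected regions. We write $N$ for the region above all three graphs and $S$ for the region below all three. The others are
$$\begin{aligned}
R_1&=\{p^2-2p<q<-p\},&R_2&=\{\max(-p,\,p^2-2p)<q<0\},\\
R_3&=\{-p<q<\min(0,\,p^2-2p)\},&R_4&=\{p>2,\ 0<q<p^2-2p\},\\
R_5&=\{0<q<-p\},&R_6&=\{p<0,\ -p<q<p^2-2p\}.
\end{aligned}$$
Only $R_1$ and $R_2$ are bounded, and $R_3\subset\{p>1\}$.

We have $(\frac12,-\frac58)\in R_1$, where $\mu=\frac54$, and $(1,-\frac12)\in R_2$, where $\mu=-16$. Since $\mu$ vanishes on $M$, the curve $\Gamma$ contains a point $A_1\in R_1$ with $p=\frac12$ and a point $A_2\in R_2$ with $p=1$. Over these points $f$ equals $\frac12$ and $1$, respectively. So $\varpi$ maps $\{|f|<\frac12\}$ into
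$$\Pi=\mathbb R^2\setminus\{A_1,A_2\}.$$

Cut $\Pi$ along the vertical ray going down from $A_1$ and the vertical ray going up from $A_2$. The group $\pi_1(\Pi)$ is free on two letters $\xi_1,\xi_2$, where $\xi_i$ records a crossing of the $i$-th ray from left to right.

*Step 1: the nearby fibres.* Let $\Theta\subset M$ be the union of the boundaries of $R_1$ and $R_2$. It is a connected graph, and $\pi_1(\Theta)\to\pi_1(\Pi)$ is onto. For $t\neq0$ we have $\{t\}\times\Theta\subset G^{-1}(t)$. By Lemma 11(b), $\Theta$ lifts to $Y_t$.

If $f$ were trivial near $0$, then for small $t$ this lift could be deformed into $Y_0$ inside $\{|f|<\frac12\}$. The map $\varpi_*:\pi_1(Y_0)\to\pi_1(\Pi)$ would then be onto for some base point. We show that it never is.

*Step 2: the special fibre.* Call a path in $\Pi$ *admissible* if it meets $M$ finitely many times, and each time passes through some $P_i$ from one sector to the opposite sector. Every loop in $Y_0$ can be moved so that it is based outside the $\widetilde E_i$ and is transverse to them. By Lemma 12, its image under $\varpi$ is then admissible.

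The pairs of opposite sectors are as follows.

| Point | Opposite regions |
|---|---|
| $P_0$ | $(N,S)$, $(R_1,R_6)$, $(R_2,R_5)$ |
| $P_1$ | $(R_2,S)$, $(R_1,R_3)$ |
| $P_2$ | $(N,R_3)$, $(R_2,R_4)$ |

These seven pairs are the edges of a tree on the eight regions. Form a space by joining the regions, with $A_1$ and $A_2$ removed, by one arc for each edge. This space maps to $\Pi$, and every admissible loop lifts to it up to homotopy.

Its fundamental group, based in $R_2$, is generated by two loops. The first goes around $A_2$ inside $R_2$ and reads $\xi_2$. The second follows the path
$$R_2\xrightarrow{P_1}S\xrightarrow{P_0}N\xrightarrow{P_2}R_3\xrightarrow{P_1}R_1,$$
goes around $A_1$, and returns. This path crosses the first ray from right to left in $S$, and then the second ray from left to right in $N$. It needs no other crossing. Hence, up to conjugation, the image of $\varpi_*$ lies in
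$$H=\big\langle\,\xi_2,\ \ \xi_1^{-1}\xi_2\,\xi_1\,\xi_2^{-1}\xi_1\,\big\rangle .$$

Map $\pi_1(\Pi)$ onto the symmetric group $S_3$ by $\xi_1\mapsto(1\,2)$ and $\xi_2\mapsto(2\,3)$. Both generators of $H$ go to $(2\,3)$. So $H\neq\pi_1(\Pi)$. ∎

### 4.4 The complex fibres

**Proposition 14.** *We have $0\notin\mathcal B_{\mathbb Cf}$.*

*Proof.* All sets in this proof are complex. We use the notation of §3.1 for $h=\mathbb Cf$, and we put $\Omega=\mathbb C^2\setminus(M\cup\Gamma)$.

*Step 1: $\Phi_0^+(\mathbb Cf;\mathbb Z)=0$.* Split $(\mathbb Cf)^{-1}([0,\varepsilon))$ into three pieces, according to whether $\varpi$ lies in $\Omega$, in $\Gamma$ or in $M$. We use Lemma 11(c) for each.

- Over $\Omega$ we can solve $G=t$ for $s$. The piece is a $\mathbb C$-bundle over $\Omega\times[0,\varepsilon)$.
- Over $\Gamma$ we have $G=p$, and $s$ is free. The piece is a $\mathbb C$-bundle over six copies of $\mathbb C\times[0,\varepsilon)$.
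- Over $M$ we have $G=s$. The piece is a closed subset of $\{s\in[0,\varepsilon)\}\cong\mathbb C^3\times[0,\varepsilon)$. Its complement there is a $\mathbb C$-bundle over $(\mathbb C^2\setminus M)\times[0,\varepsilon)$.

A bundle over $Z\times[0,\varepsilon)$ is itself a product with $[0,\varepsilon)$. By (H1) and (H2), all three pieces have $H_c^*(\,\cdot\,;\mathbb Z)=0$, and so does their union.

*Step 2: $Y_t$ is simply connected for all small $t$, including $t=0$.* The variety $Y_t$ is smooth of pure dimension three. Its open subset $Y_t^\circ=Y_t\cap\varpi^{-1}(\Omega)$ is a $\mathbb C$-bundle over $\Omega$, and the complement has dimension two. Hence $Y_t$ is connected, and
$$\pi_1(\Omega)\cong\pi_1(Y_t^\circ)\longrightarrow\pi_1(Y_t)$$
is onto. The fundamental group of the complement of a curve in $\mathbb C^2$ is normally generated by one meridian for each irreducible component. It suffices to show that such meridians become trivial in $Y_t$.

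The line $\{s=p=t\}$ lies in $G^{-1}(t)$. Its projection to the $(p,q)$-plane meets every component of $\Gamma$, and does so transversally. Small discs around these intersection points lift to $Y_t$ by Lemma 11(c). This kills the meridians of $\Gamma$.

Suppose $t\neq0$. Near $M$ the surface $G^{-1}(t)$ is a graph over the $(p,q)$-plane, on which $s\neq0$. So small discs transverse to $M$ lift to $Y_t$, and the meridians of $M$ are killed too.

Suppose $t=0$. By Lemma 10(a), we may instead regard $\Omega$ as the complement of the curve $E\cup\psi^{-1}(\Gamma)$ in the $(x,y)$-plane. It then remains to kill a meridian of each $E_i$. Take a holomorphic disc $\gamma$ in $Y_0$ transverse to $\widetilde E_i$. By Lemma 12, a small circle in $\bar\gamma$ is a meridian of $E_i$.

The discs $\varpi\circ\gamma$ and $\psi\circ\bar\gamma$ have the same $1$-jet, which is transverse to every branch of $M$. So the straight-line homotopy between their small circles stays in $\Omega$. The meridian is therefore homotopic in $Y_0^\circ$ to a small circle in $\gamma$, which bounds a disc in $Y_0$.

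*Step 3: $W_t$ is a collar.* The $W_t$ form a bundle over the connected set $D\setminus\{0\}$, so we may take $t>0$ small. Choose $R'>R$ beyond all the critical values of $\rho$ on $Y_t$. Then
$$W'=Y_t\cap\{R\le\rho\le R'\}$$
is a compact oriented cobordism of real dimension six, from $\partial_-=\partial K_t$ to $\partial_+=Y_t\cap\{\rho=R'\}$. By Step 1 and Lemma 8,
$$H^*(W',\partial_+;\mathbb Z)=H_c^*(W_t;\mathbb Z)=0 .$$
By duality, $H_*(W',\partial_-;\mathbb Z)=0$.

By Step 2, both $K_t\cup W'\simeq Y_t$ and $K_t\cong K_0\simeq Y_0$ are simply connected. After a small perturbation away from $\partial_\pm$, the function $\rho$ is a strictly plurisubharmonic Morse function on $K_t\cup W'$. Its indices are at most three, by the Andreotti–Frankel argument [14, §7].

Reading this Morse function downwards, we attach only handles of index at least three. This holds in passing from $\partial_+$ to $W'$, from $W'$ to $K_t\cup W'$, and from $\partial_-$ to $K_t$. Such handles change neither $\pi_0$ nor $\pi_1$. Hence $\partial_-$, $\partial_+$ and $W'$ are simply connected.

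Smale's theorem [15, Theorem 9.1] states that a compact simply connected cobordism of dimension at least six, with simply connected ends and vanishing relative homology, is a product. So $W'\cong\partial_-\times[0,1]$, and $W_t$ is a collar. Lemma 9 completes the proof. ∎

*Proof of Theorem 1(ii).* For $n=4$, take the polynomial (8) and combine Propositions 13 and 14. For $n>4$, regard it as a polynomial in $n$ variables. Complex triviality persists. All real fibres are multiplied by $\mathbb R^{n-4}$, which does not affect the fundamental groups in the proof of Proposition 13. ∎

**Remark.** By Proposition 6, the sequence (2) and Poincaré duality, all the real fibres of (8) near $0$ have the same mod $2$ Betti numbers. In particular, they have the same number of connected components and the same Euler characteristic. None of these invariants detects the bifurcation value $0$.

## Appendix A. A triviality criterion

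*Proof of Lemma 9.* Let $D'\subset D$ be a closed disc around $0$. Put $T=h^{-1}(D')$ and $O=T\cap\{\rho<R+1\}$. By Ehresmann's theorem, $O\to D'$ is a trivial bundle. It therefore suffices to construct a fibre-preserving diffeomorphism $T\to O$.

**Claim.** *Given compact sets $C\subset T$ and $L\subset O$, there is a fibre-preserving diffeomorphism of $T$ that is the identity on $L$ and carries $C$ into $O$.*

Consider first a single fibre. Choose $R'\in[R,R+1)$ with $L\subset\{\rho\le R'\}$. The manifold $Y_t\cap\{\rho\geq R'\}$ is diffeomorphic to $W_t$, so it is a collar, and $O$ contains a neighbourhood of its boundary. Hence any compact subset of $Y_t$ is carried into $O$ by the time-one flow of some vector field with compact support in $Y_t\cap\{\rho>R'\}$.

Apply this to $C\cap Y_0$. Since $h$ is a submersion, the vector field extends to a field tangent to the fibres, with compact support in $\{\rho>R'\}$. By compactness, its time-one flow carries $C\cap h^{-1}(\Delta_0)$ into $O$, for some closed disc $\Delta_0$ around $0$.

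Cover the closure of $D'\setminus\Delta_0$ by closed discs $\Delta_1,\dots,\Delta_k$, each having a neighbourhood in $D\setminus\{0\}$ with an adapted trivialization. We treat them in turn. Suppose that the part of the current image of $C$ lying over $\Delta_0\cup\dots\cup\Delta_{i-1}$ is contained in $O$, and enlarge $L$ to include it.

Use the trivialization to project the part lying over $\Delta_i$ to one fibre, and choose a vector field for this compact set as above. Spread the field over the nearby fibres by the trivialization. Multiply it by a bump function of $h$ that equals $1$ on $\Delta_i$. Its time-one flow fixes $L$ and carries the part over $\Delta_i$ into $O$. After $k$ steps the claim is proved.

Now take exhaustions $(C_j)$ of $T$ and $(L_j)$ of $O$ by compact sets, each contained in the interior of the next, with $C_0=\varnothing$. Put $\eta_0=\mathrm{id}$. Using the claim, choose $g_j$ that is the identity on $L_j\cup\eta_{j-1}(C_{j-1})$ and carries $\eta_{j-1}(C_j)$ into $O$. Put $\eta_j=g_j\circ\eta_{j-1}$.

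The sequence $(\eta_j)$ is eventually constant on every compact set. Its limit $\eta:T\to O$ is therefore an injective, fibre-preserving local diffeomorphism. No step from the $j$-th on moves a point of $L_j$, so $\eta(\eta_{j-1}^{-1}(L_j))=L_j$. Hence $\eta$ is onto. ∎
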